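\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Orient}{\textnormal{\textsc{Orient}}}
\title{One Mask per Round:\\ A Short Proof for One-Sided Distribution-Free Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang proved that Boolean $k$-juntas have an adaptive, one-sided,
distribution-free tester that uses $O(k^2\log(k+1)+k/\epsilon)$
membership queries and samples. We give a short, self-contained proof
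of this theorem, with the improved bound $O(k^2+k/\epsilon)$.
Like earlier testers, ours grows a family of disjoint relevant blocks.
In each round it makes four queries per block to build a single random
mask, and applies that mask to $O(1/\epsilon)$ samples. The analysis
consists of one Fourier calculation, a majority argument, and a union
bound. It needs no uniform junta tester, no decoding of literals, and
no pairwise independent family of masks.
\end{abstract}

\section{Introduction}
A Boolean function $f$ on $\{0,1\}^n$ is called a $k$-junta when some
set of at most $k$ coordinates determines its value. In the
distribution-free testing model~\cite{GGR,HK}, an algorithm can evaluate
$f$ at any point and can draw samples from an unknown distribution $\D$.
Its task is to tell $k$-juntas from functions that disagree with each
$k$-junta on a set of $\D$-measure at least $\epsilon$. We consider
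adaptive algorithms with one-sided error, which may never reject a
$k$-junta.

For uniform $\D$, Fischer, Kindler, Ron, Safra, and
Samorodnitsky~\cite{FKRSS} showed that the number of queries need not
grow with $n$. Blais~\cite{Blais} reduced it to
$O(k\log(k+1)+k/\epsilon)$, which is optimal for constant $\epsilon$ by
a lower bound of Sa\u{g}lam~\cite{Saglam}. For arbitrary $\D$, Liu,
Chen, Servedio, Sheng, and Xie~\cite{Liu} found a one-sided tester with
$\widetilde O(k^2)/\epsilon$ queries, and Bshouty~\cite{Bshouty} found a
two-sided one with $\widetilde O(k/\epsilon)$ queries.
Zhang~\cite[Theorem~1]{Zhang} improved the one-sided bound to
$O(k^2\log(k+1)+k/\epsilon)$. The purpose of this paper is to give a
simpler proof of Zhang's theorem.

\subsection{Our Main Results}
Throughout, each evaluation of $f$ and each sample from $\D$ counts as
one query.

\begin{theorem}\label{thm:main}
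Let $1\le k\le n$, $0<\epsilon\le1$, and $0<\delta<1$. For every Boolean
function $f$ and every distribution $\D$ on $\{0,1\}^n$, the adaptive
tester in Algorithm~\ref{alg:main} accepts with probability $1$ if $f$
is a $k$-junta, and rejects with probability at least $1-\delta$ if $f$
is $\epsilon$-far from all $k$-juntas under $\D$. Every execution makes
\[
 O\!\left(\Bigl(k+\ln\frac1\delta\Bigr)\Bigl(k+\frac1\epsilon\Bigr)\right)
\]
queries, of which $O((k+\ln(1/\delta))/\epsilon)$ are samples.
\end{theorem}

The full form of Zhang's theorem~\cite[Section~6]{Zhang} has the same
guarantees and sample bound, with $k\ln(k+1)+1/\epsilon$ as the second
factor. It therefore follows from Theorem~\ref{thm:main}. Taking
$\delta=1/3$ gives the following.

\begin{corollary}\label{cor:main}
Boolean $k$-juntas have an adaptive one-sided distribution-free tester
with $O(k^2+k/\epsilon)$ queries. For $\epsilon\le1/k$ this is
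$O(k/\epsilon)$.
\end{corollary}

\begin{table}[H]
\centering
\caption{Adaptive distribution-free testers for $k$-juntas, at constant
confidence.}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Source & Error & Queries\\
\midrule
Liu et al.~\cite{Liu} & one-sided & $\widetilde O(k^2)/\epsilon$\\
Bshouty~\cite{Bshouty} & two-sided & $O((k/\epsilon)\log(k/\epsilon))$\\
Zhang~\cite{Zhang} & one-sided & $O(k^2\log(k+1)+k/\epsilon)$\\
Corollary~\ref{cor:main} & one-sided & $O(k^2+k/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
Our framework is that of Liu et al.~\cite{Liu}. From them we take the
disjoint relevant blocks, the masks made of one side of a random
partition of each block, and the use of a complementary pair of points
to split a block. The majority function in Lemma~\ref{lem:mask} comes
from the proof of their Lemma~3.2. The global budget of rounds and the
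exponential-moment estimate for it follow Zhang~\cite{Zhang}.
Belovs's quantum tester~\cite{Belovs} also dispenses with a uniform
junta tester, by combining complementary pairs with quantum Fourier
sampling.

Our subroutine is a dictatorship test analyzed in the style of
H\aa stad~\cite{Hastad}. Letting one query decide which coordinates
receive noise is a known way to get perfect completeness in such
tests~\cite{GLST,Chen}, and rerandomizing a set to detect its relevance
is the independence test of~\cite{FKRSS}.

Comparing $f$ with a self-corrected function on samples from $\D$ goes
back to Halevy and Kushilevitz~\cite{HK}. Arora, Kelman, and
Meir~\cite{AKM} noted, for linearity and low-degree testing, that the
corrected value need not be computed correctly at every sample;
Lemma~\ref{lem:mask} is in the same spirit. Pairwise independence,
which we avoid, is used to save queries both by Zhang and, for the
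uniform distribution, by Bshouty and Haddad~\cite{BH}.

\subsection{Technical Overview}
Suppose we hold at most $k$ disjoint relevant blocks, and let $I$
contain one representative coordinate from each. If $f$ is far from the
$k$-juntas, then flipping a random set $R$ of coordinates outside $I$
sometimes changes the value of $f$ at a sample, and this leads to one
more block. We call $R$ a \emph{mask}. The difficulty is that the tester
must draw masks without knowing $I$.

Zhang's proof invokes Blais's tester to check that $f$, restricted to
each block, is close to a literal, whose variable becomes the
representative. It then decodes the position of that literal relative
to several random sets, and combines those sets into
$\Theta(1/\epsilon)$ pairwise independent masks. A second-moment bound
gives a change of value, and further queries certify the resulting
split. Two observations replace these steps.

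\emph{One mask is enough.} The majority value of $f$ over all masks is
a $k$-junta, so $O(1/\epsilon)$ samples are likely to include a point
where $f$ differs from it. At that point, at least half of all masks
change the value of $f$. The samples can therefore share their mask.

\emph{Closeness to a literal is not needed.} One query selects a
relevant side of a random partition of a block, and three more try to
split the block. If they succeed with probability $p$, Parseval's
identity shows that some fixed coordinate lies on the selected side
with probability at least $1-2p$. That coordinate is the representative.
The bound holds for every block, so there is no preliminary check that
could err. If the sum of the splitting probabilities is large, a split
is likely. If it is small, the mask is likely to avoid $I$.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up notation. Sections~\ref{sec:tester}
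and~\ref{sec:orient} describe the tester and its one subroutine, and
Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}
We write Boolean values as $\pm1$, so $f:\{0,1\}^n\to\{-1,1\}$. We call
$f$ \emph{$\epsilon$-far} if $\Pr_{x\sim\D}[f(x)\ne h(x)]\ge\epsilon$
for every $k$-junta $h$. For $S\subseteq[n]$, the string $x^{(S)}$ is
obtained from $x$ by flipping the bits in $S$. A \emph{fair subset} of a
set is a uniformly random subset of it, and $\triangle$ is symmetric
difference.

A set $B\subseteq[n]$ is \emph{certified}, with \emph{anchor} $a$, once
the tester has observed that $f(a)\ne f(a^{(B)})$. Thus any two queried
points with different values certify the set on which they differ.
Flipping the bits of $B$ one at a time shows that a certified set
contains a coordinate on which $f$ depends. In particular it is
nonempty, and a $k$-junta cannot have $k+1$ disjoint certified sets.

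The \emph{state} of the tester is a list of disjoint certified sets
$B_1,\dots,B_m$, called \emph{blocks}, with anchors $a_1,\dots,a_m$ and
the observed values of $f$. We put
$B_0=[n]\setminus(B_1\cup\dots\cup B_m)$. A \emph{split} of a block is a
pair of disjoint certified subsets of it, whose union may be smaller
than the block. Replacing a block by a split gives a state with one
more block.

For $S,U\subseteq B$, let $\chi_S(U)=(-1)^{|S\cap U|}$. The functions
$\chi_S$ are orthonormal with respect to a fair $U\subseteq B$. Hence
every $\pm1$-valued function $g$ on the subsets of $B$ has an expansion
$g=\sum_{S\subseteq B}\widehat g(S)\chi_S$ with
$\sum_S\widehat g(S)^2=1$ (Parseval's identity; see~\cite{OD}).

\section{A tester with one mask per round}\label{sec:tester}
The tester uses the subroutine $\Orient(B,a)$ of
Section~\ref{sec:orient}. This subroutine always returns a set
$N\subseteq B$ such that $B\setminus N$ is certified, and it may also
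report a split of $B$. Set
\[
 L=\lceil2/\epsilon\rceil,\qquad M=\lceil16(k+\ln(1/\delta))\rceil.
\]

\begin{algorithm}[H]
\caption{The junta tester}\label{alg:main}
Start with no blocks. Perform the following round $M$ times, with fresh
randomness in every step and call. Accept if no round rejects.
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item For each block $B_j$, $1\le j\le m$, let $N_j$ be the set returned
by $\Orient(B_j,a_j)$. Draw a fair subset $N_0\subseteq B_0$, and put
$R=N_0\cup N_1\cup\dots\cup N_m$.
\item Draw $x_1,\dots,x_L\sim\D$. Query $f(x_s)$ and $f(x_s^{(R)})$ for
each $s$.
\item If some call in step 1 reported a split, apply one such split.

Otherwise, if $f(x_s)\ne f(x_s^{(R)})$ for some $s$, fix one such $s$.
Walk from $x_s$ to $x_s^{(R)}$ by flipping $N_0,N_1,\dots,N_m$ in turn,
and query the $m$ intermediate points. Some move changes the value of
$f$ and so certifies a set $N_j$. If $j=0$, add $N_0$ as a block. If
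$j\ge1$, replace $B_j$ by $N_j$ and $B_j\setminus N_j$.
\item If there are now $k+1$ blocks, reject.
\end{enumerate}
\end{algorithm}

A round \emph{makes progress} if it changes the state. The blocks then
remain disjoint and certified, and their number grows by exactly one.

\section{Subroutine for orienting a block}\label{sec:orient}
Fix a block $B$ with anchor $a$, and write $g(S)=f(a^{(S)})$ for
$S\subseteq B$. The values $g(\varnothing)\ne g(B)$ are already known.
Observing $g(S)\ne g(T)$ certifies $S\triangle T$.

\begin{algorithm}[H]
\caption{$\Orient(B,a)$}\label{alg:orient}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item Draw a fair $P\subseteq B$ and query $g(P)$. Put $N=P$ if
$g(P)=g(\varnothing)$, and $N=B\setminus P$ otherwise.
\item Draw a fair $W\subseteq N$ and an independent fair $U\subseteq B$.
Query $g(U)$, $g(B\setminus U)$, and $g(U\triangle W)$.
\item If $g(U)=g(B\setminus U)$, report the split $\{U,\,B\setminus U\}$.

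Otherwise, if $g(U)\ne g(U\triangle W)$, report the split
$\{W,\,B\setminus N\}$.
\item In all cases, return $N$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Every block has a representative]\label{lem:orient}
In $\Orient(B,a)$, the set $B\setminus N$ is always certified, and any
reported pair is a split of $B$. If $p$ is the probability that a split
is reported, then some $i\in B$, depending only on $f$, $B$, and $a$,
satisfies $\Pr[i\in N]\le2p$.
\end{lemma}

\begin{proof}
If $g(P)=g(\varnothing)$, then $g(P)\ne g(B)$, which certifies
$B\setminus P$. Otherwise $g(P)\ne g(\varnothing)$ certifies $P$. In both
cases the certified set is $B\setminus N$. If $g(U)=g(B\setminus U)$,
this common value differs from one of $g(\varnothing)$ and $g(B)$, and
comparison with that one certifies both $U$ and $B\setminus U$. If
$g(U)\ne g(U\triangle W)$, then $W$ is certified, and it is disjoint from
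$B\setminus N$. This proves the first assertion.

When no split is reported, $g(B\setminus U)\,g(U\triangle W)=-1$. Hence
\[
 1-2p\le-\E\bigl[g(B\setminus U)\,g(U\triangle W)\bigr].
\]
We have $\chi_S(B\setminus U)=(-1)^{|S|}\chi_S(U)$ and
$\chi_S(U\triangle W)=\chi_S(U)\chi_S(W)$. Given $N$, the mean of
$\chi_S(W)$ is $1$ if $S\cap N=\varnothing$ and $0$ otherwise. Since $U$
is independent of $(N,W)$, expanding both factors and using
orthonormality gives
\[
 1-2p\le\sum_{S\subseteq B}(-1)^{|S|+1}\,\widehat g(S)^2\,
          \Pr[S\cap N=\varnothing]
     \le\max_{i\in B}\Pr[i\notin N].
\]
For the last inequality, note that the term $S=\varnothing$ is at most
zero, that $\Pr[S\cap N=\varnothing]\le\Pr[i\notin N]$ whenever $i\in S$,
and that $\sum_S\widehat g(S)^2=1$. Any $i$ attaining the maximum has
$\Pr[i\in N]\le2p$.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}
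\subsection{Correctness Analysis}

\begin{lemma}[One mask is enough]\label{lem:mask}
Let $f$ be $\epsilon$-far, and let $I\subseteq[n]$ have size at most $k$.
Draw $x_1,\dots,x_L\sim\D$ and a fair subset
$R^*\subseteq[n]\setminus I$, all independently. Then
\[
 \Pr\bigl[f(x_s)\ne f(x_s^{(R^*)})\text{ for some }s\bigr]\ge3/7.
\]
\end{lemma}

\begin{proof}
Let $h(x)$ be the more likely value of $f(x^{(R^*)})$, with ties
resolved as $+1$. The distribution of $x^{(R^*)}$ depends only on the
bits of $x$ in $I$, so $h$ is a $k$-junta. Therefore some sample has
$f(x_s)\ne h(x_s)$ with probability at least
$1-(1-\epsilon)^L\ge1-e^{-2}>6/7$. Fix samples for which this happens,
and fix such an $s$. The mask $R^*$ is still fair, so
$f(x_s^{(R^*)})=h(x_s)\ne f(x_s)$ with probability at least $1/2$.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
If $f$ is $\epsilon$-far, then a round started in any state with
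$m\le k$ blocks makes progress with probability at least $1/8$.
\end{lemma}

\begin{proof}
Let $p_j$ be the probability that $\Orient(B_j,a_j)$ reports a split,
and put $\sigma=p_1+\dots+p_m$. The calls are independent. So if
$\sigma\ge1/7$, some call reports a split with probability
\[
 1-\prod_{j=1}^m(1-p_j)\ge1-e^{-1/7}\ge1/8.
\]

Suppose that $\sigma<1/7$. Let $i_j\in B_j$ be the coordinate given by
Lemma~\ref{lem:orient}, and let $I=\{i_1,\dots,i_m\}$. This set does not
depend on the randomness of the round. Let $P_j$ be the set $P$ drawn
in the $j$th call, and let $N_j^*$ be whichever of $P_j$ and
$B_j\setminus P_j$ omits $i_j$. Each subset of $B_j\setminus\{i_j\}$
arises as $N_j^*$ from exactly two values of $P_j$. Since
$N_0,P_1,\dots,P_m$ are independent, the set
\[
 R^*=N_0\cup N_1^*\cup\dots\cup N_m^*
\]
is a fair subset of $[n]\setminus I$, and it is independent of the
samples.

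The set $N_j$ is also one of $P_j$ and $B_j\setminus P_j$, so it equals
$N_j^*$ unless $i_j\in N_j$. Lemma~\ref{lem:orient} and a union bound
give $\Pr[R\ne R^*]\le2\sigma<2/7$. By Lemma~\ref{lem:mask}, some sample
satisfies $f(x_s)\ne f(x_s^{(R)})$ with probability at least
$3/7-2/7=1/7$. On that event the round makes progress, through one
branch of step~3 or the other.
\end{proof}

\begin{proof}[Proof of correctness in Theorem~\ref{thm:main}]
The tester rejects only when it holds $k+1$ disjoint certified sets, so
it never rejects a $k$-junta.

Let $f$ be $\epsilon$-far. Put $Z_t=0$ if the tester rejects in one of
the first $t$ rounds. Otherwise put $Z_t=2^{-m}$, where $m$ is the
number of blocks after $t$ rounds. Then $Z_0=1$, and progress multiplies
$Z_t$ by at most $1/2$. By Lemma~\ref{lem:progress}, the expectation of
$Z_{t+1}$ given the first $t$ rounds is at most $\frac{15}{16}Z_t$.
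Acceptance implies $Z_M\ge2^{-k}$, so Markov's inequality gives
\[
 \Pr[\text{accept}]\le2^k(15/16)^M\le e^{k-M/16}\le\delta.\qedhere
\]
\end{proof}

\subsection{Query Complexity Analysis}
A round with $m\le k$ blocks uses $4m$ evaluations in step~1, $L$
samples and $2L$ evaluations in step~2, and at most $m$ evaluations in
step~3. Every execution therefore makes at most
\[
 M(5k+3L)=O\bigl((k+\ln(1/\delta))(k+1/\epsilon)\bigr)
\]
queries, of which at most $ML=O((k+\ln(1/\delta))/\epsilon)$ are
samples. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusions}
Sharing one mask among the samples of a round, and bounding its error
by the probability of a split, proves Zhang's main theorem and removes
its logarithmic factor. We have not treated the separate result
of~\cite{Zhang} for functions promised to be symmetric in a hidden set
of variables. Our $k^2$ term arises from visiting every block in every
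round. For constant $\epsilon$, this leaves a gap to the
$\Omega(k\log k)$ lower bound, and Bshouty's question~\cite{Bshouty} of
a one-sided tester with $\widetilde O(k/\epsilon)$ queries for all
$\epsilon$ is not settled here.

\end{document}
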